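# A SHORT PROOF AND A CORRECTION OF TWO CONTAMINATION FORMULAS FOR TUKEY'S MEDIAN

Claude

*Autonomous unpublished manuscript*

Chen and Tyler (2002) gave formulas for Tukey's median under point-mass contamination and for its maximum bias, at absolutely continuous halfspace symmetric distributions in dimension $d\ge2$. We give a short proof, which writes the contaminated depth as the smaller of two functions. Both formulas hold as printed when no slab of probability zero splits the support, but we show by example that neither holds in the generality originally claimed. Under the original assumptions alone, we determine the set of deepest points for every point-mass contamination, and we characterize the contamination levels at which the bias formula holds. These include all but countably many levels below $\frac13$.

*Key words and phrases.* Contamination bias, halfspace depth, halfspace symmetry, influence function, Tukey's median.

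## 1. Introduction and summary

Tukey (1975) proposed measuring the centrality of a point by the least mass of a halfspace containing it. The most central point in this sense is known as Tukey's median. Donoho and Gasko (1992) showed that under symmetry its limiting breakdown point is $\frac13$ in every dimension $d\ge2$. Chen and Tyler (2002) described its behavior before breakdown. Their Theorem 3.1 locates the median after a point mass is added, and from it they deduce the influence function and, in their Theorem 3.4, the maximum bias. Related bias results have since been obtained for total variation neighborhoods by Zhu, Jiao and Steinhardt (2020), for scatter matrices by Adrover and Ruiz (2025), and for metric spaces by Louvet and Paindaveine (2026). We know of no second proof of the point-mass formula.

The original proof confines the deepest points to a segment and then argues separately for a contaminating point outside, on the boundary of, and inside a depth region. We replace these arguments by one identity. After rescaling, the contaminated depth is the smaller of the original depth plus a constant and a function that does not depend on the amount of contamination. Comparing this function with $\frac12$ gives all the deepest points at once.

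The original proof also uses two strict inequalities which can fail, and **the two theorems are false as printed** for some distributions. We therefore prove exact versions of them. For absolutely continuous halfspace symmetric distributions with $d\ge2$, and contamination levels below $\frac13$, the results are as follows.

1. If $d\ge3$, or if every slab adjacent to the center has positive probability, the deepest points under point-mass contamination form an explicit point or segment. The published influence function follows. The published point-mass formula follows too, unless the contaminating point lies on a plateau of the depth at the critical level, in which case it is false.
2. In the remaining planar case the set of deepest points can be two-dimensional. We determine it exactly.
3. The published bias formula holds for all but countably many contamination levels, and we characterize the exceptions.
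4. If no slab of probability zero splits the support, both formulas hold without exception.

Several ingredients come from earlier work. Sorting halfspaces by whether they contain the contaminating point underlies Romanazzi's (2001) influence function of the depth, and appears for scatter depth in Adrover and Ruiz (2025, Lemma 2). The tilting of a halfspace in Lemma A.1(i) and the upper bound on the bias are taken from Chen and Tyler. The difference between strict and nonstrict depth regions is studied by Laketa and Nagy (2021). Whatever we need of these arguments is proved below.

Section 2 fixes notation, Section 3 states the results, and Section 4 gives the counterexamples. The proofs are in the Appendix, which begins with the complete proof of the main result, Theorem 3.1.

## 2. Tukey's median

Let $d\ge2$. For $u\ne0$ and $y$ in $\mathbb R^d$, write $H(u,y)=\{z:u'z\le u'y\}$. The depth of $y$ with respect to a probability measure $P$ is

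$$\pi(y;P)=\inf_{u\ne0}P\{H(u,y)\}.$$

For $t>0$, the set $\{y:\pi(y;P)\ge t\}$ is an intersection of closed halfspaces, one for each $u$, and so is convex and compact. Hence the set $\operatorname{Med}(P)$ of deepest points is nonempty, convex and compact; see Rousseeuw and Ruts (1999). Tukey's median $T(P)$ is the centroid of $\operatorname{Med}(P)$, taken within its affine hull.

For $0\le\varepsilon<1$ and a probability measure $Q$, put $P(\varepsilon,Q)=(1-\varepsilon)P+\varepsilon Q$. When $Q$ is the point mass at $x$ we write $P(\varepsilon,x)$. The influence function, maximum bias and breakdown point are

$$IF(x)=\lim_{\varepsilon\downarrow0}\frac{T(P(\varepsilon,x))-T(P)}{\varepsilon},\qquad B(\varepsilon)=\sup_Q|T(P(\varepsilon,Q))-T(P)|,$$

and $\varepsilon^*=\inf\{\varepsilon:B(\varepsilon)=\infty\}$. We write $[0,x]$ for the segment from $0$ to $x$, and $\|A\|=\sup_{y\in A}|y|$. Throughout,

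$$\alpha=\frac{\varepsilon}{1-\varepsilon},$$

so that $\varepsilon<\frac13$ means $\alpha<\frac12$.

## 3. Symmetric distributions

**3.1. The setting and the published formulas.** From now on $P$ is absolutely continuous and halfspace symmetric about the origin, that is, $P\{H(u,0)\}=\frac12$ for all $u\neq0$. These are the assumptions of Chen and Tyler. Let $X$ have distribution $P$, and abbreviate $\pi(y;P)$ to $\pi(y)$.

Hyperplanes are null sets, so $P\{H(u,y)\}$ is continuous in $(u,y)$ by dominated convergence. Since $u$ may be restricted to the unit sphere, $\pi$ is continuous and its infimum is attained. The origin is the only deepest point, as we verify after Lemma A.1, so $T(P)=0$. Define

$$L(\alpha)=\{y:\pi(y)\ge\tfrac12-\alpha\},\qquad U(\alpha)=\{y:\pi(y)>\tfrac12-\alpha\}.$$

For a unit vector $u$ and $\alpha<\frac12$, let $r(\alpha,u)=\max\{t\ge0:tu\in L(\alpha)\}$.

Theorem 3.1 of Chen and Tyler asserts that, for $0\le\varepsilon<\frac13$,

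$$T(P(\varepsilon,x))=\begin{cases}x,&x\in\operatorname{int}L(\alpha),\\[4pt] \dfrac12\,r\Big(\alpha,\dfrac{x}{|x|}\Big)\dfrac{x}{|x|},&\text{otherwise},\end{cases}\tag{1}$$

where we read the second line as $0$ if $x=0$. Their Theorem 3.4 asserts that $\varepsilon^*=\frac13$ and that, for the same $\varepsilon$,

$$B(\varepsilon)=\sup_x|T(P(\varepsilon,x))|=\|L(\alpha)\|.\tag{2}$$

Two conditions on $P$ will be named wherever they are used. The first is

$$P(0<u'X<\delta)>0\quad\text{for all }u\ne0\text{ and }\delta>0.\tag{S}$$

The second is that $P$ have *contiguous support*, meaning that no open slab of probability zero has positive probability on both of its sides. This implies (S), and it holds whenever the support is connected.

By continuity, $U(\alpha)\subset\operatorname{int}L(\alpha)$. We call the difference $Z(\alpha)=\operatorname{int}L(\alpha)\setminus U(\alpha)$ the *plateau* at level $\alpha$. The next lemma serves only to translate our results into the forms (1) and (2); compare Laketa and Nagy (2021, Theorem 9).

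**LEMMA 3.1.** *The plateau $Z(\alpha)$ is empty for all but countably many $\alpha\in[0,\frac12)$. It is empty for all of them if $P$ has contiguous support.*

**3.2. Point-mass contamination and the influence function.** The main result is the following.

**THEOREM 3.1.** *Let $P$ be absolutely continuous and halfspace symmetric about the origin of $\mathbb R^d$, $d\ge2$. Let $x\in\mathbb R^d$ and $0\le\varepsilon<1$.*

(a) *If $\pi(x)>\frac12-\alpha$, then $\operatorname{Med}(P(\varepsilon,x))=\{x\}$.*

(b) *If $\pi(x)\le\frac12-\alpha$, and either $d\ge3$ or* (S) *holds, then*

$$\operatorname{Med}(P(\varepsilon,x))=L(\alpha)\cap[0,x],$$

*and $T(P(\varepsilon,x))$ is the midpoint of this segment.*

**COROLLARY 3.1.** *Suppose that $d\ge3$ or* (S) *holds. For $0\le\varepsilon<\frac13$, formula* (1) *is valid if and only if $x\notin Z(\alpha)$. In particular, it is valid for all $x$ and all such $\varepsilon$ when $P$ has contiguous support. Moreover $IF(0)=0$, and for $x\ne0$,*

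$$IF(x)=\frac12\,\lambda\Big(\frac{x}{|x|}\Big)\frac{x}{|x|}$$

*whenever the limit $\lambda(x/|x|)=\lim_{\alpha\downarrow0}r(\alpha,x/|x|)/\alpha$ exists.*

Theorem 3.1 leaves open only the planar distributions which violate (S). To cover these as well, associate with each $y\notin[0,x]$ the wedge

$$W(y)=\{y+ay+b(y-x):a,b\ge0\}.$$

This is the shadow cast by $y$ when the segment $[0,x]$ is the source of light.

**THEOREM 3.2.** *If $\pi(x)\le\frac12-\alpha$, then, with no further condition on $d$ or $P$,*

$$\operatorname{Med}(P(\varepsilon,x))=L(\alpha)\cap\Big([0,x]\cup\big\{y\notin[0,x]:P\{W(y)\}\ge\tfrac12\big\}\Big).$$

A wedge has dimension at most two, which explains why the plane is exceptional.

**3.3. Maximum bias.** The bias formula rests on part (a) of Theorem 3.1 alone, so (S) is not needed. At $\varepsilon=0$ all the terms in (2) vanish.

**THEOREM 3.3.** *The breakdown point is $\varepsilon^*=\frac13$, and for $0<\varepsilon<\frac13$,*

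$$\|U(\alpha)\|\le\sup_x|T(P(\varepsilon,x))|\le B(\varepsilon)\le\|L(\alpha)\|.\tag{3}$$

*Hence* (2) *holds whenever $\|U(\alpha)\|=\|L(\alpha)\|$. This is so for all but countably many $\varepsilon\in(0,\frac13)$, and for all of them if $P$ has contiguous support. Conversely, if $\|U(\alpha)\|<\|L(\alpha)\|$, then $B(\varepsilon)<\|L(\alpha)\|$.*

## 4. Two examples with discussion

**4.1. A plateau.** The original proof infers $\pi(x)>\frac12-\alpha$ from $x\in\operatorname{int}L(\alpha)$. This example shows that the inference, and both (1) and (2), can fail in every dimension $d\ge2$.

Let $e_1$ be the first coordinate vector. Let $c$ be the fraction of the volume of the unit ball lying in $\{z_1\le-\frac12\}$, and put $m=c/(1+2c)$. Let $P$ spread mass $1-2m$ uniformly on the unit ball, and mass $m$ uniformly on each of the balls of radius $\frac14$ centered at $\pm4e_1$. Then $P$ is symmetric and satisfies (S).

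If $|y|>1$, the halfspace $H(-y,y)$ misses the unit ball. It cannot meet both small balls, since the midpoint of a point from each lies in the unit ball. Thus $\pi(y)\le m$.

Now let $|y-2e_1|\le\frac18$. A halfspace $H(u,y)$ either contains the ball at $4e_1$ or misses some point $w$ of it. In the second case it contains $2y-w$, whose norm is at most $\frac12$, and so it has probability at least $(1-2m)c=m$. Hence $\pi=m$ throughout a neighborhood of $2e_1$.

Choose $\varepsilon\in(0,\frac13)$ so that $\alpha=\frac12-m$, and take $x=2e_1$. Then $x\in\operatorname{int}L(\alpha)$, but Theorem 3.1(b) gives $T(P(\varepsilon,x))=x/2$, contrary to (1). Also $\|U(\alpha)\|\le1<2\le\|L(\alpha)\|$, so Theorem 3.3 gives $B(\varepsilon)<\|L(\alpha)\|$, contrary to (2).

**4.2. A median off the line of contamination.** The original proof also asserts that no point off $[0,x]$ is deepest. In the plane this can fail at every level $0<\varepsilon<\frac13$.

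Let $P$ spread mass $\frac12$ uniformly on each of

$$A=\{z:|z_2|\le-z_1\le1\},\qquad R=\{z:|z_2|\le z_1,\ 1\le z_1\le2\}.$$

On each piece the slope $z_2/z_1$ is uniform on $[-1,1]$. So $X/|X|$ is symmetric and $P$ is halfspace symmetric. Take $x=(0,2)$. Then $\pi(x)=0$, so $x\notin L(\alpha)$ and Theorem 3.2 applies.

If $y_1<0$, then $W(y)\subset\{z:z_1\le y_1\}$, which has probability less than $\frac12$. All deepest points therefore satisfy $y_1\ge0$.

If $0<2y_1<y_2<\frac12$, the cone generated by $y$ and $y-x$ contains $\{w:|w_2|\le2w_1\}$. Every $z\in R$ satisfies

$$|z_2-y_2|\le z_1+y_2\le2(z_1-y_1),$$

and so $R\subset W(y)$. Since $L(\alpha)$ is a neighborhood of the origin, all such $y$ near the origin are deepest.

Thus $\operatorname{Med}(P(\varepsilon,x))$ lies in $\{y_1\ge0\}$ and has interior points. Its centroid has a positive first coordinate, whereas (1) places it on the second axis.

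## APPENDIX: PROOFS

Fix $x$, and define

$$s(y)=\inf\big\{P\{H(u,y)\}:x\notin H(u,y)\big\},\qquad s(x)=\infty.$$

**LEMMA A.1.** (i) *If $y\in[0,x]$ and $y\ne x$, then $s(y)=\frac12$.*

(ii) *If $y\notin[0,x]$, then $s(y)\le\frac12$. The inequality is strict if* (S) *holds or if $x$ and $y$ do not span $\mathbb R^d$.*

PROOF. (i) A halfspace which contains $y$ but not $x$ contains $0$, so its probability is at least $\frac12$. For a nonzero $v\perp x$, the halfspaces $H(v+x/n,y)$ miss $x$, and their probabilities tend to $P\{H(v,0)\}=\frac12$.

(ii) Separate $y$ from $[0,x]$ by a vector $u$ with $u'y<\min(0,u'x)$. Then $H(u,y)$ misses $x$, so

$$s(y)\le P\{H(u,y)\}=\tfrac12-P(u'y<u'X<0).$$

Under (S) the last probability is positive. If $x$ and $y$ do not span $\mathbb R^d$, their span is null, so the support of $P$ has a point $z$ outside it. By adding to $u$ a vector orthogonal to $x$ and $y$, we can arrange that $u'z=\frac12u'y$. The open slab then contains a support point and again has positive probability. $\square$

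Taking $x=0$ in (ii) gives $\pi(y)\le s(y)<\frac12=\pi(0)$ for $y\ne0$. Thus $\operatorname{Med}(P)=L(0)=\{0\}$.

**PROOF OF THEOREM 3.1.** The measure $P(\varepsilon,x)/(1-\varepsilon)$ gives a halfspace $H$ the mass $P(H)+\alpha$ if $x\in H$, and the smaller mass $P(H)$ if $x\notin H$. Therefore

$$D(y):=\frac{\pi(y;P(\varepsilon,x))}{1-\varepsilon}=\min\{\pi(y)+\alpha,\ s(y)\}.\tag{4}$$

By Lemma A.1, $D(y)\le\frac12$ for all $y\ne x$, while $D(x)=\pi(x)+\alpha$. If this exceeds $\frac12$, then $x$ is the only maximizer, which proves (a). Otherwise the maximum is $D(0)=\frac12$, and (4) gives

$$\operatorname{Med}(P(\varepsilon,x))=L(\alpha)\cap\{y:s(y)\ge\tfrac12\}.\tag{5}$$

If $d\ge3$ or (S) holds, the last set is $[0,x]$ by Lemma A.1. This proves (b). $\square$

**PROOF OF THEOREM 3.2.** Equation (5) was obtained without extra conditions. So it suffices to show, for $y\notin[0,x]$, that $s(y)\ge\frac12$ if and only if $P\{W(y)\}\ge\frac12$.

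The set $V=\{u:u'y<0,\ u'(y-x)<0\}$ is convex and nonempty, and its closure is the polar of the cone generated by $y$ and $y-x$. By Farkas' lemma, $W(y)=\bigcap_{u\in V}H(u,y)$. A halfspace $H(u,y)$ which misses $x$ either contains $0$ or has $u\in V$. Hence $s(y)\ge\frac12$ if and only if $P\{H(u,y)\}\ge\frac12$ for every $u\in V$. This certainly holds if $P\{W(y)\}\ge\frac12$.

Conversely, suppose that it holds. Then every slab $\{z:u'y<u'z<0\}$ with $u\in V$ is null. For a support point $z$, the connected set $V$ is therefore the union of the disjoint, relatively closed sets $\{u\in V:u'z\le u'y\}$ and $\{u\in V:u'z\ge0\}$. One of them must be empty. It follows that each $H(u,y)$ with $u\in V$ contains the same support points as $W(y)$, and so $P\{W(y)\}\ge\frac12$. $\square$

**PROOF OF LEMMA 3.1.** Let $x\in Z(\alpha)$, and choose $u$ with $P\{H(u,x)\}=\pi(x)=\frac12-\alpha$. For $y$ near $x$ with $u'y\le u'x$,

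$$\tfrac12-\alpha\le\pi(y)\le P\{H(u,y)\}\le P\{H(u,x)\}=\tfrac12-\alpha.$$

Thus $\pi$ equals $\frac12-\alpha$ on a set with interior points, which can happen for only countably many $\alpha$. The same display shows that a slab $\{z:u'x-\delta<u'z<u'x\}$ is null. Its two sides have the positive probabilities $\frac12\mp\alpha$, so the support is not contiguous. $\square$

**PROOF OF COROLLARY 3.1.** For $\varepsilon=0$, both sides of (1) vanish and $Z(0)$ is empty. Let $\varepsilon>0$, so that $0\in U(\alpha)\subset\operatorname{int}L(\alpha)$.

For $x\in U(\alpha)$, Theorem 3.1(a) is the first line of (1). For $x\notin\operatorname{int}L(\alpha)$, convexity shows that $L(\alpha)\cap[0,x]$ has length $r(\alpha,x/|x|)$, so Theorem 3.1(b) is the second line. For $x\in Z(\alpha)$, Theorem 3.1(b) gives $x/2\ne x$.

Finally, a fixed $x\ne0$ has $\pi(x)<\frac12$ and so lies outside $L(\alpha)$ for small $\varepsilon$. Divide the second line of (1) by $\varepsilon$ and use $\alpha/\varepsilon\to1$. For $x=0$, use the first line. $\square$

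**PROOF OF THEOREM 3.3.** The first inequality in (3) is Theorem 3.1(a), and the second is trivial. For any $Q$, the function $D_Q(y)=\pi(y;P(\varepsilon,Q))/(1-\varepsilon)$ satisfies $\pi\le D_Q\le\pi+\alpha$. So each of its maximizers $y$ satisfies

$$\pi(y)+\alpha\ge D_Q(y)\ge D_Q(0)\ge\tfrac12.\tag{6}$$

Hence $\operatorname{Med}(P(\varepsilon,Q))\subset L(\alpha)$, which gives the third inequality.

For $\varepsilon<\frac13$ the set $L(\alpha)$ is bounded, while for $\varepsilon>\frac13$ Theorem 3.1(a) applies to every $x$. Thus $\varepsilon^*=\frac13$.

If $Z(\alpha)$ is empty, then $U(\alpha)$ is the nonempty interior of the convex set $L(\alpha)$, and so $\|U(\alpha)\|=\|L(\alpha)\|$. Lemma 3.1 now gives the stated cases of (2).

For the converse only, we use the Minkowski–Radon inequality [see Bonnesen and Fenchel (1934)]: if a compact convex set $K$ has dimension $k\ge1$ and centroid $g$, then $g+(g-w)/k\in K$ for every $w\in K$. Put $K=\operatorname{Med}(P(\varepsilon,Q))$. If $\max D_Q>\frac12$, then $K\subset U(\alpha)$ by (6). Otherwise $0\in K\subset L(\alpha)$. Then either $K=\{0\}$, or the choice $w=0$ gives $|g|\le\frac{k}{k+1}\|L(\alpha)\|$. Therefore

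$$B(\varepsilon)\le\max\Big\{\|U(\alpha)\|,\ \frac{d}{d+1}\|L(\alpha)\|\Big\},$$

which is less than $\|L(\alpha)\|$ whenever $\|U(\alpha)\|$ is. $\square$
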